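# A SHORT PROOF OF CHAMPION'S THEOREM ON THE DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Champion showed that a condition on the sublevel sets of a quasiconvex constraint on a real normed space, called property $\mathcal D$, makes the optimal value stable under relaxation of the constraint, for every convex objective that is finite and continuous at a feasible point. He also showed that, without this property, stability fails for some continuous linear objective. We derive both statements from one short lemma, which separates the feasible set from an explicit open convex set. The argument uses no approximating sequences, epigraphs or Fenchel duality. Champion's criterion for the absence of a duality gap in convex programming follows.

**Keywords.** Duality gap, quasiconvex constraint, value function, separation of convex sets.

**MSC 2020.** 90C25, 90C26, 90C31, 90C46.

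## 1. Introduction

Given proper convex functions $f,f_1,\dots,f_k:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, consider for $s\ge0$ the program
$$(P_s)\qquad \operatorname{Inf}\{f(x): f_1(x)\le s,\dots,f_k(x)\le s\},$$
and suppose that $\operatorname{Inf}(P_0)<+\infty$. The Lagrangian dual of $(P_0)$ is
$$(D)\qquad \operatorname{Sup}\{q(\lambda):\lambda\in\mathbb R_+^k\},\qquad q(\lambda):=\inf_{x\in X}\Big(f(x)+\sum_{i=1}^k\lambda_if_i(x)\Big).$$
Here $X$ is the set where all the functions are finite, which amounts to the usual convention $0\cdot(+\infty)=+\infty$. One speaks of a *duality gap* when $\operatorname{Sup}(D)<\operatorname{Inf}(P_0)$. By a classical formula, this happens exactly when $s\mapsto\operatorname{Inf}(P_s)$ jumps at $0$.

Classes of programs without a gap were found by Rockafellar [9], Kummer [7] and Auslender [1]. Champion [3] placed such results in a common framework by means of his property $\mathcal D$. His main theorem [3, Theorem 2.6] concerns a quasiconvex constraint on a normed space. It says that property $\mathcal D$ excludes a jump for all l.s.c. convex objectives that are finite and continuous at a feasible point, and that otherwise some continuous linear objective has a jump. Ban and Song [2] extended this to conic constraints, and Jeyakumar and Li [6] characterized the absence of a gap by dual constraint qualifications. Ernst and Volle [4] generalized these theorems to locally convex spaces and to objectives satisfying a condition of Moreau–Rockafellar or Attouch–Brézis type; see also [5].

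The purpose of this note is to prove Champion's theorem more simply. His proof first converts property $\mathcal D$ into a statement on distances between convex sets. It then corrects a pair of approximating sequences, and it ends with a separate separation argument for the converse. We replace these three steps by one observation: *if the value function of such an objective jumps, then some closed hyperplane meets every relaxed feasible set and stays at a positive distance from the original one.* The hyperplane violates property $\mathcal D$, and the linear form defining it is an objective with a jump. It therefore proves both halves of the theorem.

Two ideas are retained from [3]: moving points towards the point of continuity of the objective, and testing property $\mathcal D$ on the kernel of a separating form. Taking a convex combination of a set with a ball is a textbook device. Our contribution is to form this combination before separating, and to obtain the converse from the same lemma.

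Section 2 contains the lemma and the proof of the main theorem (Theorem 2.3). In §3 we deduce the duality gap criterion (Theorem 3.2) and compare the proof with other approaches.

## 2. Property $\mathcal D$ for a quasiconvex constraint

Throughout this section, $E$ is a real normed space and $h:E\to\mathbb R\cup\{+\infty\}$ is quasiconvex, so that the sets $S_s:=\{h\le s\}$ are convex. We fix $t\in\mathbb R$ with $S_t\neq\emptyset$. For an objective $f:E\to\mathbb R\cup\{+\infty\}$ we write
$$v(s):=\inf f(S_s),\qquad v(t+):=\lim_{s\downarrow t}v(s).$$
As $v$ is non-increasing, $v(s)\le v(t+)\le v(t)$ for all $s>t$.

**Definition 2.1** (Champion). *The function $h$ has property $\mathcal D(t)$ if, for every closed subspace $F$ of $E$,*
$$\bigcap_{s>t}\overline{S_s+F}=\overline{S_t+F}.$$

The inclusion $\supset$ always holds. The only result we quote is the basic separation theorem [10, Theorem 3.4(a)]:

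> If $U$ and $C$ are disjoint nonempty convex subsets of a real topological vector space and $U$ is open, there is a continuous linear form $l\ne0$ with $\sup l(U)\le\inf l(C)$.

**Lemma 2.2.** *Let $f:E\to\mathbb R\cup\{+\infty\}$ be convex, and finite and continuous at a point of $S_t$. If $v(t+)<v(t)$, there are a continuous linear form $l$ and a real number $\gamma$ such that*
$$\gamma<\inf l(S_t)\qquad\text{and}\qquad\gamma\in l(S_s)\quad\text{for all }s>t.\tag{2.1}$$

*Proof.* After a translation, $0\in S_t$ and $f\le M<+\infty$ on an open ball $B$ centred at $0$. Choose $\alpha$ with $v(t+)<\alpha<v(t)$, and then $\theta\in\,]0,1[$ so close to $1$ that $\theta\alpha+(1-\theta)M<v(t)$. Put
$$K:=\{\theta x: f(x)\le\alpha\}.$$
For $s>t$, the convex set $S_s$ contains $0$ and meets $\{f\le\alpha\}$, so it meets $K$.

By convexity, $f<v(t)$ on the open convex set $K+(1-\theta)B$, which is therefore disjoint from $S_t$. Separation gives a continuous linear form $l\neq0$ with
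$$\gamma:=\sup l(K)\;<\;\sup l(K)+(1-\theta)\sup l(B)\;\le\;\inf l(S_t)\;\le\;0 .$$
For $s>t$, the interval $l(S_s)$ contains $0$, and it contains a number $\le\gamma$ because $S_s$ meets $K$. Hence it contains $\gamma$. □

**Theorem 2.3** (Champion [3, Theorem 2.6]). *Let $h$ be quasiconvex on the real normed space $E$, with $S_t\ne\emptyset$.*

i. *If $h$ has property $\mathcal D(t)$, then $v(t+)=v(t)$ for every convex $f:E\to\mathbb R\cup\{+\infty\}$ that is finite and continuous at a point of $S_t$.*

ii. *If $h$ does not have property $\mathcal D(t)$, then $v(t+)<v(t)$ for some continuous linear objective.*

*Proof.* i. Suppose that $v(t+)<v(t)$, and take $l,\gamma$ as in (2.1). Let $F:=\ker l$ and pick $z$ with $l(z)=\gamma$. For every $s>t$ we have $l(z)\in l(S_s)$, that is, $z\in S_s+F$. But $z\notin\overline{S_t+F}$, since $l\ge\inf l(S_t)>\gamma$ on this set. So $\mathcal D(t)$ fails.

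ii. Take a closed subspace $F$ and a point $z$ that lies in $\overline{S_s+F}$ for all $s>t$ but not for $s=t$. The continuous convex objective $f:=d(\cdot,z+F)$ has value function $v(s)=d(z,S_s+F)$, so $v(t+)=0<v(t)$. Lemma 2.2 then gives $l,\gamma$ with
$$\inf l(S_s)\le\gamma<\inf l(S_t)\qquad\text{for all }s>t,$$
and $l$ is the required objective. □

The statement in [3] also assumes that $f$ and $h$ are lower semicontinuous and that $t\in h(E)$. These assumptions were not needed.

The continuity hypothesis, on the other hand, cannot be replaced by lower semicontinuity, as a classical example shows (see [8, §30]). On $\mathbb R^2$ let $h(x,y):=y$, and let $f(x,y):=e^{-\sqrt{xy}}$ for $x,y\ge0$, with $f:=+\infty$ elsewhere. Property $\mathcal D(0)$ holds, because for a given $F$ either $S_s+F=S_s$ for all $s$, or $S_s+F=\mathbb R^2$ for all $s$. Yet $v(0)=1$, while $v(s)=0$ for $s>0$.

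The metric characterization on which the original proof rests is now a consequence of the theorem.

**Corollary 2.4** ([3, Proposition 2.5]). *Property $\mathcal D(t)$ holds if and only if $\inf_{x\in S_t}d(x,C)=0$ for every closed convex set $C$ that meets all the sets $S_s$, $s>t$.*

*Proof.* If $\mathcal D(t)$ holds, apply Theorem 2.3.i to $f:=d(\cdot,C)$. If it fails, the proof of Theorem 2.3.ii gives $l,\gamma$ satisfying (2.1), and $C:=\{l=\gamma\}$ violates the condition. □

## 3. The duality gap of a convex program

We return to the programs $(P_s)$ and $(D)$ of the introduction. With $h:=\max\{f_1,\dots,f_k\}$ we have $v(s)=\operatorname{Inf}(P_s)$. The passage from Theorem 2.3 to duality is the following classical formula. It is quoted in [3], and we include its standard proof for completeness.

**Lemma 3.1.** *If $v(0)<+\infty$, then $\operatorname{Sup}(D)=v(0+)$.*

*Proof.* For $\lambda\in\mathbb R^k_+$ and $s>0$ we have $q(\lambda)\le v(s)+s\sum_i\lambda_i$. Letting $s\downarrow0$ gives $\operatorname{Sup}(D)\le v(0+)$.

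It remains to show that $\operatorname{Sup}(D)\ge v(s)$ for each $s>0$ with $v(s)>-\infty$. The nonempty open convex set
$$A:=\{(r,u)\in\mathbb R\times\mathbb R^k:\ \text{some }x\in X\text{ satisfies }f(x)<r\text{ and }f_i(x)<u_i\text{ for all }i\}$$
does not contain $(v(s),s,\dots,s)$. By separation, there is $(\mu,\lambda)\neq0$ with $\mu(r-v(s))+\sum_i\lambda_i(u_i-s)\ge0$ on $A$. Increasing a coordinate keeps a point in $A$, so $\mu$ and the $\lambda_i$ are non-negative. Passing to the limit, we obtain
$$\mu\,(f(x)-v(s))+\sum_i\lambda_i\,(f_i(x)-s)\ge0\qquad\text{for all }x\in X.$$
If $\mu$ were $0$, the left side would be negative at any $x\in X$ feasible for $(P_0)$. Hence $\mu>0$, and $q(\lambda/\mu)\ge v(s)$. □

**Theorem 3.2** (Champion [3, Theorem 4.1]). *Let $f_1,\dots,f_k:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex, let $h:=\max_if_i$, and assume that $\{h\le0\}\neq\emptyset$.*

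i. *If $h$ has property $\mathcal D(0)$, then $\operatorname{Inf}(P_0)=\operatorname{Sup}(D)$ for every convex $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ that is finite and continuous at a point of $\{h\le0\}$.*

ii. *Otherwise $\operatorname{Sup}(D)<\operatorname{Inf}(P_0)$ for some linear $f$.*

*Proof.* Apply Theorem 2.3 with $t=0$. In both cases $v(0)<+\infty$, so Lemma 3.1 identifies $v(0+)$ with $\operatorname{Sup}(D)$. □

We close with three comments on the proof of Theorem 2.3.

- **The original proof.** Part i is obtained in [3] from the metric characterization, whose proof requires a strong separation and a study of the closures $\overline{C+\ker l}$. That characterization produces two sequences with $x_n-y_n\to0$. A third sequence is then written as a convex combination in two ways, and a limit is taken. Part ii uses a further separation. In Lemma 2.2, one fixed ratio $\theta$ replaces the sequences, and the ball $(1-\theta)B$ supplies the strict inequality. The study of closures is replaced by the fact that $l(S_s)$ is an interval, and part ii needs no separation of its own.

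- **The route through Fenchel duality.** The qualification conditions in [4] suggest another reduction to linear objectives. When $v(t)$ is finite, Fenchel's duality theorem with dual attainment gives a continuous linear form $l$ such that $f-v(t)\ge l-\inf l(S_t)$ on $E$. A jump for $f$ then forces a jump for $l$. This places the main work in the duality theorem, whose usual proof passes to $E\times\mathbb R$, shows that the epigraph has interior points, separates, excludes a vertical hyperplane and normalizes. The equivalence of $\mathcal D(t)$ with the linear case must still be proved afterwards. Lemma 2.2 shows that no exact affine minorant is needed: a jump leaves room between $\alpha$ and $v(t)$, so one sublevel set in $E$ suffices and any nonzero separating form will do. We have not had access to the full texts of [2], [4] and [6], so this comparison is with the argument just described.

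- **Other constraint systems.** Neither the ordering of the sets $S_s$ nor the norm is essential. Section 2 up to Theorem 2.3 applies to any nonempty family of convex sets containing a given nonempty convex set $S_t$ in a real locally convex space, with $v(t+)$ read as the supremum of the infima of $f$ over the members of the family. In Lemma 2.2, take for $B$ an open convex neighbourhood of $0$. In part ii, measure distances with a continuous seminorm for which $z$ is at positive distance from $S_t+F$. For earlier extensions to conic constraints and locally convex spaces, see [2] and [4].
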